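# Semimonotone vector variational inequalities are always solvable exactly when the complement of the open ordering cone is weakly sequentially closed

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the vector variational inequality for $x\mapsto A(x,x)$ on a weakly compact convex subset of a Banach space. The mapping $A$ is completely continuous in its first argument, and $C$-pseudomonotone and $C$-upper sign continuous in its second. Here $C$ is a fixed proper closed solid convex cone in a Banach space $Y$. We prove that all such problems are solvable if and only if $Y\setminus(-\operatorname{int}C)$ is weakly sequentially closed. For every other cone there are problems on the unit ball of a reflexive space which have Lipschitz data and no solution, and problems which do not even have approximate solutions. If the underlying space is separable and $C$ is the positive cone of $\ell_\infty$ or $C[0,1]$, then every closed subset of a weakly compact, noncompact convex set is the solution set of such a problem.

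**Keywords** Vector variational inequalities · Semimonotone operators · $C$-pseudomonotonicity · Upper sign continuity · Schur property

## 1 Introduction

Most existence theorems for variational inequalities in infinite dimensions rest on compactness or on monotonicity. Semimonotone operators, which go back to Browder and to Leray and Lions [3,14], combine the two. One writes the operator as $A(x,x)$, with $A$ completely continuous in the first argument and monotone in the second. Chen [4] proved solvability of the corresponding scalar variational inequality, and vector versions were studied in [2,9,17].

Let $X$ and $Y$ be real Banach spaces and $K\subseteq X$ a nonempty weakly compact convex set. Let $C\neq Y$ be a closed convex cone in $Y$ with nonempty interior, and put $W=Y\setminus(-\operatorname{int}C)$. Given $A:K\times K\to L(X,Y)$, the generalized Stampacchia-type vector variational inequality problem (in short, GSVVIP) asks for $\bar x\in K$ such that
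$$\langle A(\bar x,\bar x),y-\bar x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$

Fang and Huang [9] solved this problem under a pseudomonotonicity condition on $A(z,\cdot)$ whose conclusion is membership of $C$. Ansari, Farajzadeh and Schaible [2] observed that this condition is very restrictive. They replaced it by $C$-pseudomonotonicity, and replaced hemicontinuity by a vector form of the upper sign continuity of Hadjisavvas [11]. They also allow a moving cone and a convex perturbation, neither of which is considered here. However, their existence theorem for GSVVIP requires $W$ to be convex. For a fixed cone this forces $C$ to be a half-space, so that the problem is scalar. This leaves the question of the cones for which Chen's theorem holds with these weaker notions.

We answer this question completely: it holds for all $X$, $K$ and $A$ if and only if $W$ is weakly sequentially closed. Weak closedness of $W$ is a familiar hypothesis, used for example by Yu and Yao [16]. Daniilidis and Hadjisavvas [5] work instead with operators whose values are completely continuous. Sufficiency follows from the usual KKM argument, and we claim no novelty for it. Our contribution is necessity. In particular, the theorem fails for every infinite-dimensional reflexive space $Y$ ordered by a normal solid cone.

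The closest converse results we know are the theorem of Ernst and Théra [7] on scalar linear variational inequalities, and the theorems of Klee [13] and of Lin and Sternfeld [15] on fixed points in noncompact convex sets. From the latter two we borrow the idea of moving points along an infinite polygonal path. The difficulty here is to do so while keeping both complete continuity and pseudomonotonicity. We use two paths at different scales, each of which serves as a clock for the other (Lemma 4).

Section 2 collects definitions and known facts, and Sect. 3 records the existence result. In Sect. 4 we construct problems with a prescribed solution set. Section 5 characterizes the cones for which GSVVIP is always solvable and, for some standard cones, the sets $K$.

## 2 Preliminaries

Throughout, $X$, $Y$, $K$, $C$ and $W$ are as above. Fix $e\in\operatorname{int}C$ and put
$$p(y)=\inf\{t\in\mathbb R: te-y\in C\},\qquad \|y\|_e=\max\{p(y),p(-y)\}.$$
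The function $p$ is finite, continuous and sublinear, and (see [10])
$$p(y+te)=p(y)+t,\qquad -\operatorname{int}C=\{p<0\},\qquad W=\{p\ge0\}.$$
Moreover, $\|\cdot\|_e$ is a continuous seminorm and $|p(y)-p(y')|\le\|y-y'\|_e$. The solutions of GSVVIP are the zeros of the nonnegative function
$$\operatorname{gap}_A(x)=-\inf_{y\in K}p(\langle A(x,x),y-x\rangle).$$

**Definition 1** [2] A mapping $T:K\to L(X,Y)$ is called

(i) *$C$-pseudomonotone* if, for all $x,y\in K$, $\langle T(x),y-x\rangle\in W$ implies $\langle T(y),y-x\rangle\in W$;

(ii) *$C$-upper sign continuous* if, for all $x,y\in K$, we have $\langle T(x),y-x\rangle\in W$ whenever $\langle T(x+t(y-x)),y-x\rangle\in W$ for all $t\in\,]0,1[$.

Since $W$ is closed, every continuous $T$ is $C$-upper sign continuous.

**Definition 2** A mapping $A:K\times K\to L(X,Y)$ is called *admissible* if

(i) for each $x\in K$, $A(\cdot,x)$ is completely continuous, that is, $z_m\rightharpoonup z$ in $K$ implies $\|A(z_m,x)-A(z,x)\|\to0$;

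(ii) for each $z\in K$, $A(z,\cdot)$ is $C$-pseudomonotone and $C$-upper sign continuous.

It is called *strongly admissible* if, in addition, there are a constant $N$ and a continuous seminorm $\nu$ on $X$, tending to zero along every weakly null sequence, such that
$$\|A(z,x)-A(z',x')\|\le N\big(\nu(z-z')+\|x-x'\|\big),\quad\forall z,z',x,x'\in K.$$

Thus a strongly admissible mapping is Lipschitz, and its complete continuity in $z$ is uniform in $x$.

**Lemma 1** *The set $W$ is weakly sequentially closed if and only if $\|y_m\|_e\to0$ for every weakly null sequence $(y_m)$ in $Y$.*

*Proof* The second property makes $p$ weakly sequentially continuous, so it implies the first. If the second property fails, then by changing signs, rescaling and passing to a subsequence we obtain $y_m\rightharpoonup0$ with $p(y_m)\ge1$. Then $y_m-e\in W$, while the weak limit $-e$ is not in $W$. □

**Lemma 2** [8] *Let $\Gamma(y)$, $y\in K$, be weakly closed subsets of $K$ such that $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_i\Gamma(y_i)$ for all $y_1,\dots,y_n\in K$. Then $\bigcap_{y\in K}\Gamma(y)\ne\emptyset$.*

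Besides the Eberlein–Šmulian and Krein theorems, we need two facts about weak compactness.

(F1) [1] If a Banach space is the closed linear span of a weakly compact set, then every bounded sequence in its dual has a weak* convergent subsequence.

(F2) [6] Every weakly compact subset of a Banach space is contained in the image of the unit ball of a reflexive Banach space under a bounded linear operator.

## 3 Existence of solutions of GSVVIP

**Proposition 1** *Assume that $W$ is weakly sequentially closed or that $K$ is norm compact. If $A$ is admissible, then the solution set of GSVVIP is nonempty and weakly compact.*

*Proof* For $y\in K$, let $\Gamma(y)=\{x\in K:\langle A(x,y),y-x\rangle\in W\}$. If $x_m\rightharpoonup x$ in $K$, then $\langle A(x_m,y),y-x_m\rangle$ converges weakly to $\langle A(x,y),y-x\rangle$. The convergence is in norm if $K$ is norm compact. In either case $\Gamma(y)$ is weakly sequentially closed, hence weakly compact.

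Suppose that a convex combination $x=\sum t_iy_i$ lies in no $\Gamma(y_i)$. Pseudomonotonicity of $A(x,\cdot)$ gives $p(\langle A(x,x),y_i-x\rangle)<0$ for all $i$, and sublinearity gives the contradiction $p(0)<0$. By Lemma 2, $\bigcap_y\Gamma(y)$ is nonempty and weakly compact.

This intersection contains every solution, by pseudomonotonicity. Conversely, if $x$ belongs to it, then $x\in\Gamma(x+t(y-x))$ for all $y\in K$ and $t\in\,]0,1[$. Upper sign continuity then shows that $x$ is a solution. □

**Remark 1** In [2, Theorem 4], only finite-dimensional continuity is required in the first argument. This is insufficient even for $Y=\mathbb R$. Let $K$ be the unit ball of $\ell_2$ and let $\kappa(z)=(\sqrt{1-\|z\|^2},z_1,z_2,\dots)$, a fixed point free mapping of the type introduced by Kakutani [12]. Then $A(z,x)=z-\kappa(z)$ satisfies the hypotheses of that theorem. Testing with $y=\kappa(\bar x)$ shows that a solution $\bar x$ would be a fixed point of $\kappa$. We therefore keep the complete continuity used in [4,9].

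**Remark 2** Suppose that $A(\cdot,x)$ is completely continuous, and that $A(z,\cdot)$ is hemicontinuous and pseudomonotone in the sense of [9]:
$$\langle A(z,x),y-x\rangle\in W\ \Rightarrow\ \langle A(z,y),y-x\rangle\in C.$$
Then GSVVIP is solvable for every cone. Indeed, choose $\xi\in Y^*$ with $\xi\le p$ and apply Proposition 1 to the scalar mapping $\xi\circ A$. The obstruction found below is therefore caused by the weaker notion in Definition 1.

## 4 Nonexistence of solutions of GSVVIP

In this section we assume the following.

**(H)** There are $L\in L(X,Y)$ and a seminorm $q$ on $X$ such that $q(h)\le p(Lh)$ for all $h\in X$, and $K$ is not totally bounded with respect to $q$.

We also fix a set $S\subseteq K$ such that $\operatorname{dist}_q(x,S)>0$ for all $x\in K\setminus S$. The empty set is allowed, with $\operatorname{dist}_q(x,\emptyset)=+\infty$. Our aim is to make $S$ the solution set of GSVVIP. We first introduce coordinates.

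**Lemma 3** *After a translation of $K$, there are $u_n\in K$, $f_n\in X^*$ and $N_0\ge1$ such that $|f_n|\le N_0q$, $f_n(u_m)=\delta_{nm}$, and $f_n(x)\to0$ for every $x\in K$.*

*Proof* By (H), $K$ contains a weakly convergent sequence whose terms have mutual $q$-distances bounded away from zero. Translate its limit to the origin and discard at most one term. We obtain $u_n\in K$ with $u_n\rightharpoonup0$ and $\inf_nq(u_n)>0$.

Choose linear functionals $h_n$ with $|h_n|\le q$ and $h_n(u_n)=q(u_n)$. By (F1) and the Hahn–Banach theorem, we may assume that $h_n\to h$ pointwise on $K$, where $h\in X^*$ and $|h|\le q$. Since $h(u_n)\to0$, the functionals
$$\varphi_n=\frac{h_n-h}{(h_n-h)(u_n)}$$
are defined for large $n$ and are bounded by a fixed multiple of $q$. They satisfy $\varphi_n(u_n)=1$ and tend to zero pointwise on $K$. Passing to a subsequence, we may assume that $|\varphi_n(u_m)|\le2^{-n-m}$ for $n\ne m$.

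The matrix $G=(\varphi_n(u_m))$ acts on $\ell_\infty$, preserves $c_0$ and satisfies $\|G-I\|\le1/2$. By the Neumann series, $G^{-1}$ exists and preserves $c_0$. Define $f_n$ by $(f_n(x))_n=G^{-1}(\varphi_n(x))_n$. □

GSVVIP is invariant under translations, so we may use the translated sets. Multiplying $q$ and $L$ by $N_0$, we may assume that $|f_n|\le q$.

Relabel the indices as pairs $(i,n)$ with $i\in\{1,2\}$ and $n\ge1$, and write $x(i,n)=f_{i,n}(x)$. For a vector or an array of coordinates, put $|x|_\infty=\sup_{i,n}|x(i,n)|$. Choose $M\ge1$ with $q\le M$ on $K$, and set
$$\Lambda=10M,\qquad a_1=\frac1{40},\qquad a_2=\frac{a_1}{21\Lambda},\qquad r=\frac{a_2}{30\Lambda}.$$
Let
$$\chi(t)=\min\{1,\max\{0,t-1\}\},\qquad \gamma_n(\tau)=\max\{0,1-|\tau-n|\}.$$
For $\tau\ge1$, the numbers $\gamma_n(\tau)$ sum to one and are nonzero for at most two consecutive indices $n$.

For $z\in K$ and $k\ge2$, let $\zeta_k$ be the array equal to $z(i,n)$ for $n\le k$ and to zero for $n>k$. Suppressing the dependence on $z$, define
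$$\tau_k^i=1+\max_{n\le k}\,n\,\chi\!\left(\frac{|z(i,n)|}{a_i}\right),\qquad c_k=\frac12\sum_{i,n}\gamma_n(\tau_k^i)\,u_{i,n}\in K,$$
$$g_k(h)=\sum_n\gamma_n(\tau_k^1)\,h(1,n),\qquad d_k=g_k(c_k)-g_k(\zeta_k),$$
$$\alpha_k=\min\{a_i-|z(i,n)|:\ i\in\{1,2\},\ n\in\{k-1,k\}\}.$$
These quantities have the following properties.

(P1) For each $i$, the coordinates $c_k(i,n)$ lie in $[0,1/2]$ and are nonzero for at most two consecutive $n$. One of them is at least $1/4$.

(P2) If $c_k(i,n)>0$, then $|\zeta_k(i,n)|<2a_i$. Indeed, otherwise $\tau_k^i\ge n+1$. Consequently $d_k\ge1/4-2a_1=1/5$.

(P3) If $\alpha_k>0$, then $\tau_k^i\le k-1$. Hence $c_k(i,n)=0$ for $n\ge k$, and $d_k=g_k(c_k-z)$.

For $x\in K$, put
$$\lambda_k(x)=\frac{g_k(c_k-x)}{d_k},\qquad \pi_k(x)=c_k+\frac{x-c_k}{\max\{\lambda_k(x),1/2\}},$$
$$\sigma_k(z,x)=\max\Big\{0,\ \min\big\{\alpha_k,\ \lambda_k(x)-1+r,\ r-|\pi_k(x)-\zeta_k|_\infty,\ \operatorname{dist}_q(\pi_k(x),S)\big\}\Big\}.$$
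We have $|\lambda_k(x)|\le\Lambda$ and $0\le\sigma_k\le r$. If $\sigma_k(z,x)>0$ and $t=\lambda_k(x)-1$, then $x=(1+t)\pi_k(x)-tc_k$, and so
$$t>-r,\qquad |x-(1+t)\zeta_k+tc_k|_\infty\le\Lambda r.\tag{1}$$
Thus $\sigma_k(z,\cdot)$ is supported in a thin tube around the ray which leaves $\zeta_k$ in the direction away from $c_k$. The key point is that, for a given $z$, two tubes can meet only if they have the same point $c_k$.

**Lemma 4** *If $\sigma_k(z,x)>0$ and $\sigma_l(z,x)>0$, then $\tau_k^i=\tau_l^i$ for $i=1,2$. Consequently $c_k=c_l$, $g_k=g_l$, $d_k=d_l$, $\lambda_k=\lambda_l$ and $\pi_k=\pi_l$.*

*Proof* Let $k<l$, and put $s=\lambda_k(x)-1$, $t=\lambda_l(x)-1$ and $\eta=2\Lambda r=a_2/15$. By (1),
$$|(1+s)\zeta_k-sc_k-(1+t)\zeta_l+tc_l|_\infty\le\eta.\tag{2}$$
Suppose that $\tau_k^i\ne\tau_l^i$ for some $i$. Then $|z(i,n)|>a_i$ for some $n$ with $k<n\le l$. Both $\zeta_k$ and $c_k$ vanish at this coordinate, so (2) gives
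$$|t|\,c_l(i,n)\ge(1-r)a_i-\eta\ge a_i/2.$$
Hence $c_l(i,n)>0$ and $|t|\ge a_i$. Since $t>-r>-a_i$, we get $t\ge a_i$. By (P1),
$$c_l(i,m)=0\quad\text{for all }m<k.\tag{3}$$

Choose $m$ with $c_l(i,m)\ge1/4$. Then $m\ge k$, so $c_k(i,m)=0$ by (P3). Also $|\zeta_k(i,m)|\le|\zeta_l(i,m)|<2a_i$ by (P2). Now (2) gives $t/4\le4\Lambda a_i+\eta\le5\Lambda a_i$. We have shown that
$$a_i\le t\le20\Lambda a_i.\tag{4}$$

Since $20\Lambda a_2<a_1$, relation (4) cannot hold for both values of $i$. Hence $\tau_k^j=\tau_l^j$ for the other index $j$. Choose $m<k$ with $c_k(j,m)=c_l(j,m)\ge1/4$. At this coordinate (2) reads
$$|s-t|\,|z(j,m)-c_k(j,m)|\le\eta.$$
As $|z(j,m)|<1/20$ by (P2), we obtain $|s-t|\le5\eta$.

Finally, choose $m<k$ with $c_k(i,m)\ge1/4$. By (2) and (3),
$$|(s-t)z(i,m)-s\,c_k(i,m)|\le\eta.$$
Since $|z(i,m)|<1/20$, this gives $|s|\le5\eta$. Therefore $t\le10\eta<a_2$, contrary to (4).

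The remaining equalities follow from the definitions and (P3). □

Let $\beta=(\beta_k)_{k\ge2}$ be a sequence in $[0,1]$, and put
$$\sigma(z,x)=\sup_k\beta_k\sigma_k(z,x).$$
If $\sigma(z,x)=0$, set $A_\beta(z,x)=0$. Otherwise choose any $k$ with $\sigma_k(z,x)>0$, omit the index $k$, and define
$$\theta(z,x)=\max\Big\{\frac1{\tau^1+\tau^2},\ \min\Big\{1,\frac{1+r-\lambda(x)}r\Big\}\Big\}\in\,]0,1],$$
$$R_xw=g(c-x)\,w-g(w)\,(c-x),$$
$$\langle A_\beta(z,x),w\rangle=\theta(z,x)\,\sigma(z,x)\,\big[LR_xw-\sigma(z,x)\,\lambda(x)\,g(w)\,e\big].\tag{5}$$
By Lemma 4, the result does not depend on the choice of $k$.

**Lemma 5** *For every $z\in K$, the mapping $A_\beta(z,\cdot)$ is $C$-pseudomonotone.*

*Proof* We omit $z$ from the notation. Let $x,y\in K$ and $w=y-x$, and assume that $p(\langle A_\beta(y),w\rangle)<0$. We must show that $p(\langle A_\beta(x),w\rangle)<0$.

Necessarily $\sigma(y)>0$. Let $I=\{k:\sigma_k(y)>0\}$, and let $c,g,d,\lambda,\pi$ be the data common to all $k\in I$. By (H) and (5),
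$$0\le q(R_yw)\le p(LR_yw)<\sigma(y)\lambda(y)g(w).\tag{6}$$
Thus $g(w)>0$ and $\lambda(x)=\lambda(y)+g(w)/d>\lambda(y)>1/2$. Direct computation with these data gives
$$R_xw=R_yw,\qquad \pi(x)-\pi(y)=-\frac{R_yw}{d\,\lambda(x)\lambda(y)}.$$
By (6), the number $\varrho=q(\pi(x)-\pi(y))$ satisfies
$$\varrho\le\sigma(y)\,\frac{\lambda(x)-\lambda(y)}{\lambda(x)}.$$

For $k\in I$, none of the four terms in the definition of $\sigma_k$ decreases by more than $\varrho$ when $y$ is replaced by $x$. Since $\beta_k\le1$, it follows that
$$\sigma(x)\ge\sup_{k\in I}\beta_k\sigma_k(x)\ge\sigma(y)-\varrho\ge\sigma(y)\frac{\lambda(y)}{\lambda(x)}>0.$$
In particular $\sigma_k(x)>0$ for some $k\in I$, so $A_\beta(x)$ is computed from the same data. By (6),
$$p(LR_xw)=p(LR_yw)<\sigma(y)\lambda(y)g(w)\le\sigma(x)\lambda(x)g(w),$$
which is the required inequality. □

Put $|h|_k=\max\{|h(i,n)|:i\in\{1,2\},\ n\le k\}$. Below, $N$ denotes constants independent of $\beta$, $k$ and the points involved.

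**Lemma 6** *The mapping $A_\beta$ is bounded and satisfies*
$$\|A_\beta(z,x)-A_\beta(z',x')\|\le N\Big(\|x-x'\|+\sup_kk\beta_k|z-z'|_k\Big).\tag{7}$$
*Moreover, if $\beta_k=1$ for all $k$, then $A_\beta(\cdot,x)$ is completely continuous for every $x\in K$.*

*Proof* When $z$ is replaced by $z'$, each $\tau_k^i$ changes by at most $k|z-z'|_k/a_2$. The mapping $\tau\mapsto(\gamma_n(\tau))_n$ is $2$-Lipschitz into $\ell_1$, and $d_k\ge1/5$. Hence $c_k$, $g_k$, $\lambda_k(x)$, $\pi_k(x)$ and $\sigma_k$, as well as $\theta$ and $R_x$ computed at level $k$, are bounded by $N$. Between $(z,x)$ and $(z',x')$ they change by at most
$$N(\|x-x'\|+k|z-z'|_k).$$
In particular, $\|A_\beta(z,x)\|\le N\sigma(z,x)\le Nr$.

Let $\Delta$ be the expression in parentheses in (7), and write $\sigma=\sigma(z,x)$ and $\sigma'=\sigma(z',x')$. Then $|\sigma-\sigma'|\le N\Delta$. We may assume that $\sigma\ge\sigma'$ and $\sigma>0$. Choose $k$ with $\beta_k\sigma_k(z,x)\ge\sigma/2$.

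If $\sigma_k(z',x')=0$, then
$$\sigma'\le\sigma\le2\beta_k\big(\sigma_k(z,x)-\sigma_k(z',x')\big)\le N\Delta,$$
and both operators have norm at most $N\Delta$. Otherwise both operators can be computed at level $k$. The norm of their difference is then at most
$$N|\sigma-\sigma'|+N\sigma\,(\|x-x'\|+k|z-z'|_k).$$
Since $\sigma\le2r\beta_k$, this proves (7).

Now let $\beta_k=1$ for all $k$. Fix $x\in K$ and $\varepsilon\in\,]0,r[$. Choose an integer $m\ge1+1/\varepsilon$ such that $|x(i,n)|\le\varepsilon/2$ for $n\ge m-1$ and $i=1,2$. Let $\tilde\beta_k=1$ for $k\le m+1$ and $\tilde\beta_k=0$ otherwise, and let $\tilde\sigma$ be the corresponding supremum. We claim that
$$\theta(z,x)\big(\sigma(z,x)-\tilde\sigma(z,x)\big)\le\varepsilon\quad\text{whenever }\sigma(z,x)>0.\tag{8}$$
This is clear if $\theta(z,x)\le\varepsilon$. So let $\theta(z,x)>\varepsilon$, and consider any $k>m+1$ with $\sigma_k(z,x)>0$.

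We first show that $\tau_k^i\le m-1$ for both $i$. This holds if $\tau_k^1+\tau_k^2<1/\varepsilon$. Otherwise the definition of $\theta$ forces $\lambda_k(x)<1+r$, so that $|\lambda_k(x)-1|<r$. From
$$\pi_k(x)=\frac{x+(\lambda_k(x)-1)c_k}{\lambda_k(x)}$$
we get $|\pi_k(x)(i,n)|<2r$ for $n\ge m-1$. Hence $|z(i,n)|<3r<a_2$ for $m-1\le n\le k$, and again $\tau_k^i\le m-1$.

It follows that $c_k(i,n)=0$ and $|\pi_k(x)(i,n)|\le\varepsilon$ for $n\ge m$. Therefore $|z(i,n)|<2r$ for $m\le n\le k$. Consequently $\alpha_{m+1}>r$, and the levels $m+1$ and $k$ have the same $\tau^i$, $\lambda$ and $\pi$. Moreover,
$$|\pi(x)-\zeta_{m+1}|_\infty\le|\pi(x)-\zeta_k|_\infty+\varepsilon.$$
Thus $\sigma_{m+1}(z,x)\ge\sigma_k(z,x)-\varepsilon$, which proves (8).

By (5) and (8), $\sup_z\|A_\beta(z,x)-A_{\tilde\beta}(z,x)\|\le N\varepsilon$. By (7), $A_{\tilde\beta}(\cdot,x)$ is completely continuous. Hence $A_\beta(\cdot,x)$ is a uniform limit of completely continuous mappings. □

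We can now prove the main nonexistence result.

**Theorem 1** *Assume* (H), *and let $S\subseteq K$ be a possibly empty set with $\operatorname{dist}_q(x,S)>0$ for all $x\in K\setminus S$.*

(i) *There is a strongly admissible $A$ for which the solution set of GSVVIP is $S$.*

(ii) *There is a bounded admissible $A$, Lipschitz in the second argument uniformly in the first, for which the solution set is $S$ and, for some $\delta>0$,*
$$\operatorname{gap}_A(x)\ge\delta\,\min\{1,\operatorname{dist}_q(x,S)\}^2,\quad\forall x\in K.$$
*In particular, $\inf_K\operatorname{gap}_A>0$ if $S=\emptyset$.*

*Proof* Let all $\beta_k$ be positive, and let $z\in K$. If $\alpha_k>0$, then (P3) gives $\lambda_k(z)=1$ and $\pi_k(z)=z$. Thus $\sigma_k(z,z)\le\min\{r,\operatorname{dist}_q(z,S)\}$ for every $k$. The coordinates of $z$ tend to zero, so $\alpha_k\to a_2>r$ and $|z-\zeta_k|_\infty\to0$. Hence
$$\lim_k\sigma_k(z,z)=\min\{r,\operatorname{dist}_q(z,S)\}.\tag{9}$$

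If $z\in S$, then $A_\beta(z,z)=0$ and $z$ is a solution. If $z\notin S$, then $\sigma(z,z)>0$ and $\theta(z,z)=1$. The corresponding point $c\in K$ satisfies $R_z(c-z)=0$, so that
$$\langle A_\beta(z,z),c-z\rangle=-\sigma(z,z)^2\,d\,e,\qquad \operatorname{gap}_{A_\beta}(z)\ge\frac{\sigma(z,z)^2}5>0.\tag{10}$$
The solution set is therefore $S$. By Lemmas 5 and 6, $A_\beta(z,\cdot)$ is $C$-pseudomonotone and Lipschitz, uniformly in $z$.

For (i), take $\beta_k=k^{-2}$ and $\nu(h)=\sup_{i,n}|h(i,n)|/n$. The seminorm $\nu$ tends to zero along weakly null sequences, and $k\beta_k|h|_k\le\nu(h)$. By (7), $A_\beta$ is strongly admissible.

For (ii), take $\beta_k=1$. Then $A_\beta$ is admissible by Lemma 6, and (9) and (10) give the estimate with $\delta=r^2/5$. The estimate remains true for the original seminorm, because $N_0\ge1$. □

**Remark 3** In this construction, every problem with a frozen first argument is solvable. Indeed, fix $z$ and take $n$ with $|z(1,n)|<r$. By (1), every $x$ with $\sigma(z,x)>0$ satisfies $x(1,n)\le2\Lambda r+r<1$. Hence $A_\beta(z,u_{1,n})=0$, and $u_{1,n}$ solves the vector variational inequality for $A_\beta(z,\cdot)$. Solvability is lost only when the two arguments are identified.

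## 5 Characterizations of solvability

The next lemma shows that (H) can be realized for every cone not covered by Proposition 1.

**Lemma 7** *If $W$ is not weakly sequentially closed, then* (H) *holds for the closed unit ball of some reflexive Banach space.*

*Proof* By Lemma 1, there is a weakly null sequence $(y_n)$ with $p(y_n)\ge1$. By the Hahn–Banach theorem, choose $\xi_n\in Y^*$ with $\xi_n\le p$ and $\xi_n(y_n)\ge1$. The sequence $(\xi_n)$ is bounded, so it has a weak* cluster point $\xi$.

Choose $n_1<n_2<\cdots$ inductively so that $|\xi(y_{n_j})|<2^{-j-2}$ and, for all $i<j$,
$$|\xi_{n_i}(y_{n_j})|<2^{-j-2},\qquad |\xi_{n_j}(y_{n_i})|<2^{-i-2}.$$
The first two requirements hold for all large $n_j$. The last holds for infinitely many, since $\xi$ is a cluster point. After relabelling,
$$\sum_{m\ne n}|\xi_n(y_m)|\le\tfrac14\quad\text{for every }n.$$

Put $v_n=y_{2n}-y_{2n-1}$. Let $h=\sum t_nv_n$ be a finite sum, and choose $m$ with $|t_m|=\max_n|t_n|$. Apply $\xi_{2m}$ to $h$ if $t_m\ge0$, and $\xi_{2m-1}$ otherwise. This gives
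$$p(h)\ge\tfrac34\max_n|t_n|.$$
In particular the $v_n$ are linearly independent. The right-hand side extends to a continuous seminorm $q_0\le p$ on their closed linear span $Y_0$.

The set $\{0,v_1,v_2,\dots\}$ is weakly compact and is not totally bounded for $q_0$. By (F2), it lies in the image of the unit ball of a reflexive space $X$ under some $L\in L(X,Y_0)$. Then (H) holds with $q=q_0\circ L$. □

**Theorem 2** *Let $C\ne Y$ be a closed convex cone with nonempty interior in a Banach space $Y$. The following statements are equivalent.*

(a) *The set $Y\setminus(-\operatorname{int}C)$ is weakly sequentially closed.*

(b) *For every nonempty weakly compact convex set $K$ in a Banach space and every admissible $A$, the solution set of GSVVIP is nonempty and weakly compact.*

(c) *GSVVIP has a solution whenever $K$ is the closed unit ball of a reflexive Banach space and $A$ is strongly admissible.*

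(d) *We have $\inf_K\operatorname{gap}_A=0$ whenever $K$ is the closed unit ball of a reflexive Banach space and $A$ is bounded, admissible and Lipschitz in the second argument uniformly in the first.*

*Proof* By Proposition 1, (a) implies (b). Clearly (b) implies (c) and (d). If (a) fails, then Lemma 7 and Theorem 1 with $S=\emptyset$ show that both (c) and (d) fail. □

If $C$ is normal, then $\|\cdot\|_e$ is equivalent to the norm of $Y$. By Lemma 1, statement (a) then says that weakly null sequences in $Y$ are norm null. This is the Schur property, which no infinite-dimensional reflexive space has.

**Corollary 1** *If in addition $C$ is normal, then the statements of Theorem 2 hold if and only if $Y$ has the Schur property. If $C$ is normal and $Y$ is reflexive, they hold if and only if $\dim Y<\infty$.*

For several standard cones we can also identify the sets $K$ on which existence always holds.

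**Theorem 3** *Assume one of the following.*

(i) *$X$ is separable, and $Y$ is $\ell_\infty$ or $C[0,1]$, ordered by the cone of nonnegative elements.*

(ii) *$Y=\mathbb R\times X$, ordered by the Lorentz cone $\{(t,h):t\ge\|h\|\}$.*

*Let $K\subseteq X$ be nonempty, weakly compact and convex. If $K$ is norm compact, then GSVVIP has a nonempty compact solution set for every admissible $A$. Otherwise every norm closed subset of $K$, including the empty set, is the solution set for some strongly admissible $A$.*

*Proof* The first assertion follows from Proposition 1. For the second, by Theorem 1 it suffices to find $L\in L(X,Y)$ with $p(Lh)=\|h\|$ for all $h$, since we can then take $q=\|\cdot\|$.

In case (ii), take $e=(1,0)$. Then $p(t,h)=t+\|h\|$, and $Lh=(0,h)$ has the required property.

In case (i), take $e=1$, so that $p$ is the supremum. The dual unit ball of $X$ is weak* compact and metrizable. For $\ell_\infty$, let $Lh=(\xi_n(h))_n$, where $(\xi_n)$ is weak* dense in that ball. For $C[0,1]$, we use the Banach–Mazur construction. Take a weak* continuous surjection $t\mapsto\xi_t$ of the Cantor set onto the ball, extend it affinely over the complementary intervals, and put $(Lh)(t)=\xi_t(h)$. □

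**Example 1** Let $K$ be the closed unit ball of $\ell_2$. If $C$ is the Lorentz cone in $\mathbb R\times\mathbb R^n$ or in $\mathbb R\times\ell_1$, then every admissible problem on $K$ is solvable, by Corollary 1. If $C$ is the Lorentz cone in $\mathbb R\times\ell_2$, then every closed subset of $K$ is the solution set of a strongly admissible problem, by Theorem 3. For this cone, Theorem 1 also gives a bounded admissible $A$ with $\inf_K\operatorname{gap}_A>0$.

**Remark 4** The mappings in Theorem 1 depend on infinitely many coordinates of the first argument. We do not know whether a strongly admissible problem can be unsolvable when $A(z,x)$ depends on $z$ only through finitely many continuous linear functionals.
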